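\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hV}{\widehat{\V}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\diam}{\mathrm{diam}}

\title{A Short Regret Analysis of Model-based Reinforcement Learning with Smooth Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

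\begin{document}
\maketitle

\begin{abstract}
Kernel smoothing extends optimistic value iteration to Lipschitz Markov decision processes on metric spaces. Long, Li and Wu showed that, with a Bernstein-style bonus, its regret over $K$ episodes of length $H$ is $\tO\big(\sqrt{H^3K|\cC_\sigma|}+H^2|\cC_\sigma||\widetilde{\cC}_\sigma|+HK\sigma\big)$. Here $\sigma$ is the bandwidth, and $|\cC_\sigma|$ and $|\widetilde{\cC}_\sigma|$ are the $\sigma$-covering numbers of the state-action space and the state space. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions, with explicit constants. The proof rests on one confidence inequality, which compares the estimated mean of $u-u^2$ with the true mean of $u$. An affine test function $u$ gives optimism. A quadratic one bounds the estimation error and the bonus together. The regret of an episode then follows from one linear inequality.

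\medskip
\noindent\textbf{Keywords:} Reinforcement learning, regret bound, kernel smoothing, exponential supermartingale
\end{abstract}

\section{Introduction}

In a finite Markov decision process (MDP), value iteration on the empirical model with a variance-dependent exploration bonus attains nearly minimax regret \citep{azar}. In a continuous MDP the agent may never visit the same state twice, so the empirical model has to borrow observations from nearby points. Kernel smoothing does this by weighting past transitions according to their distance from the point of interest \citep{ormoneit}.

\citet{domingues} proved the first regret bound for this method in episodic MDPs, using a Hoeffding-type bonus. \citet{long} replaced it by a Bernstein-type bonus, in an algorithm called KBVI-BUCB. Their main theorem saves a factor $\sqrt H$ in the leading term and a factor $H$ in the second-order term. Both savings matter, because the second-order term is no longer negligible once the bandwidth is tuned.

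Their proof, the only one we know of, is long. It first develops an empirical Bernstein inequality for martingales. It then builds several confidence bounds that contain square roots of variances divided by kernel counts, and extends these nonlinear expressions from finite nets to the whole space. Finally it converts empirical variances to true ones and solves a system of inequalities between sums along the observed trajectories.

We show that these steps can be avoided by keeping the confidence bound in the form
\begin{equation}\label{informal}
\hP(u-u^2)\le Pu+\frac{\text{dimension}\times\text{logarithm}}{\text{kernel count}}+\text{smoothing bias},\qquad |u|\le\tfrac12 ,
\end{equation}
and choosing the test function $u$ to suit each purpose. Table~\ref{tab} compares the two arguments.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of the regret bound for KBVI-BUCB.}\label{tab}
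\smallskip
\begin{tabular}{p{0.22\textwidth}p{0.37\textwidth}p{0.31\textwidth}}
\toprule
 & \citet{long} & This paper\\
\midrule
Tail bounds & Hoeffding, Freedman with peeling, empirical Bernstein & Markov's inequality (Lemma~\ref{tail})\\
Uniform estimates & Five confidence events & Inequality \eqref{informal}, on two classes\\
Optimism & Monotonicity lemma & Affine test function\\
Size of the bonus & Separate comparison of variances & Quadratic test function\\
Summation & Coupled inequalities for four sums & One linear inequality\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item We prove the regret bound of \citet{long} in full, with explicit constants (Theorem~\ref{main}). The bonus is unchanged, and only the total reward of an episode is assumed bounded. No concentration or regret lemma is imported from the literature.
\item We show that \eqref{informal} alone gives both optimism and an upper bound on the Bellman residual. Before normalization it is linear in the kernel weights, so its extension from a net takes a few lines. We never need the continuity of a variance or of an inverse count.
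\item The proof also gives a smaller power of $H$ when the diameter of the state space is treated as a constant (Remark~\ref{diam}).
\end{enumerate}

Section~\ref{related} reviews the work on which we draw. Sections~\ref{problem} and~\ref{algo} recall the model and the algorithm. Section~\ref{guarantee} states the results, Section~\ref{overview} outlines the argument, and Section~\ref{discussion} concludes. The appendices contain the complete proof.

\section{Related works}\label{related}

\paragraph{Optimism in online RL.}
Splitting the estimated value into $V^*$ and an error, and summing the variances of $V^*$ over an episode, are standard steps in tabular analyses \citep{azar,zanette}. \citet{zhang} control the variance of the error by telescoping its square, and prove optimism through a monotonicity property of the update. \citet{long} follow that route. We also use the splitting and the telescoping, and our proof of optimism uses directly the cancellation that underlies monotonicity. More recently, \citet{zamir} removed the logarithms from the leading term of the tabular expected regret, with a different bonus and a second-order term of order $H^3$.

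\paragraph{Linearized variance bounds.}
The closest work in method is that of \citet{lee}. They separate the variance from the inverse count by a free parameter, and sum variances in expectation within each episode. Our final step adopts both ideas. Their algorithm is tabular, and its bonus is a multiple of the inverse count. Their analysis therefore does not have to handle empirical variances or kernel weights. These are the two difficulties that \eqref{informal} resolves.

\paragraph{Kernel smoothing in RL.}
The regularized estimator and the Lipschitz interpolation used by KBVI-BUCB are those of \citet{domingues}. The Lipschitz bound on $Q^*$, the estimate of the smoothing bias, and the comparison of kernel counts with cell counts also come from that paper. We reprove the versions we need.

\paragraph{Exponential supermartingales.}
Lemma~\ref{tail} is not new. It rests on the inequality $\log(1+v)\ge v-v^2$, used by \citet{cesa} for second-order bounds in prediction. Supermartingales of this kind appear in \citet{fan}, and they underlie the empirical Bernstein confidence sequences of \citet{howard} and \citet{waudby}.

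\section{Problem formulation}\label{problem}

Write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$, and let $\Lip(f)$ be the Lipschitz constant of $f$. The MDP has horizon $H$ and the following components.

(1) The states and actions form compact metric spaces $(\cS,\rho_{\cS})$ and $(\mathcal A,\rho_{\mathcal A})$. We write $x=(s,a)$ for a point of $\cX=\cS\times\mathcal A$, which carries the sum metric $\rho$.

(2) The transition kernels $P_h(\cdot\,|\,x)$, $h\in[H]$, are unknown. The mean and variance of $f$ under $P_h(\cdot\,|\,x)$ are denoted by $P_hf(x)$ and $\V_h(f,x)$.

(3) The reward functions $r_h\ge0$ are known. The total reward collected by any policy, from any state and step, is at most $H$.

Let $V_h^\pi(s)$ be the expected reward of policy $\pi$ from state $s$ at step $h$ onwards. The optimal values satisfy $V_{H+1}^*=0$ and
\[
Q_h^*=r_h+P_hV_{h+1}^*,\qquad V_h^*(s)=\max_aQ_h^*(s,a).
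\]
We use the bound on the total reward only through $0\le V_h^*\le H$. In episode $k$ the agent receives an arbitrary initial state $s_1^k$, follows a policy $\pi^k$ computed from the earlier episodes, and visits the pairs $x_h^k=(s_h^k,a_h^k)$. Its regret is
\[
\cR(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big)\le HK .
\]

\begin{assumption}[Lipschitz property]\label{lip}
There are $\lambda_r>0$ and $\lambda_p\in(0,1)$ such that each $r_h$ is $\lambda_r$-Lipschitz and each $P_h$ is $\lambda_p$-Lipschitz in the 1-Wasserstein distance. The latter means that $\Lip(P_hf)\le\lambda_p\Lip(f)$ for every Lipschitz $f$.
\end{assumption}

Set $L_{H+1}=0$ and $L_h=\lambda_r+\lambda_pL_{h+1}$. Maximizing over actions preserves Lipschitz bounds, so backward induction shows that $Q_h^*$ and $V_h^*$ are $L_h$-Lipschitz. We put $L=L_1$, so that $\lambda_r\le L_h\le L\le\lambda_r/(1-\lambda_p)$ for $h\in[H]$.

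\section{Algorithm}\label{algo}

We recall KBVI-BUCB from \citet{long}. In episode $k$ it plays $a_h^k\in\arg\max_aQ_h^k(s_h^k,a)$, with ties broken measurably. Its state values are
\[
V_{H+1}^k=0,\qquad V_h^k(s)=\min\big\{\max_aQ_h^k(s,a),\,H\big\}.
\]
Initially $Q_h^1\equiv H$. For $k\ge2$, the functions $Q_H^k,\dots,Q_1^k$ are computed in turn as follows.

\paragraph{1. Transition estimate.}
Fix a kernel $g:[0,\infty)\to[0,1]$, a bandwidth $\sigma>0$ and a regularizer $\beta\in(0,1]$. For $z\in\cX$ let
\[
w_h^l(z)=g\Big(\frac{\rho(z,x_h^l)}{\sigma}\Big),\qquad
C_h^k(z)=\beta+\sum_{l<k}w_h^l(z),\qquad
\hP_h^kf(z)=\sum_{l<k}\frac{w_h^l(z)}{C_h^k(z)}f(s_{h+1}^l).
\]
Thus $\hP_h^k$ is a positive measure of mass $1-\beta/C_h^k(z)$. The empirical variance is $\hV_h^k(f,z)=\hP_h^k[(f-m)^2](z)$, where $m=\hP_h^kf(z)$.

\paragraph{2. Bonus.}
For two parameters $\eta$ and $D$, let
\[
b_h^k(z)=9\sqrt{\frac{\eta\,\hV_h^k(V_{h+1}^k,z)}{C_h^k(z)}}+\frac{162H\eta}{C_h^k(z)}+D\sigma .
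\]
The values of $\eta$ and $D$ chosen by \citet{long} are recalled in Appendix~\ref{app.not}.

\paragraph{3. Value estimate.}
Set
\[
\widetilde Q_h^k=r_h+\hP_h^kV_{h+1}^k+b_h^k,\qquad
Q_h^k(x)=\min_{l<k}\big\{\widetilde Q_h^k(x_h^l)+L_h\rho(x,x_h^l)\big\}.
\]
By construction, every $V_h^k$ is $L$-Lipschitz and takes values in $[0,H]$.

\section{Theoretical guarantee}\label{guarantee}

The condition on the kernel is the one used by \citet{domingues} and \citet{long}.

\begin{assumption}\label{ker}
The kernel $g$ is non-increasing and differentiable, with $g(4)>0$. There are constants $C_1,C_2$ such that $g(y)\le C_1e^{-y^2/2}$ and $|g'(y)|\le C_2$ for all $y\ge0$.
\end{assumption}

Let $\cC_\varepsilon$ and $\widetilde{\cC}_\varepsilon$ be smallest $\varepsilon$-nets of $\cX$ and $\cS$. For $\delta\in(0,1)$, put $N=|\cC_\sigma|$, $M=|\widetilde{\cC}_\sigma|$ and
\[
\iota=\log\frac{4HK(K+1)|\cC_{\sigma/K}|}{\delta}+2C_2+4,\qquad
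\gamma=2+\sqrt{2\log(e+C_1K/\beta)} .
\]
As in \citet{long}, $\tO$ hides constants that depend on $\lambda_r,\lambda_p,\beta,g$, and logarithms of $H$, $K$, $1/\delta$ and covering numbers.

\begin{theorem}\label{main}
Let Assumptions~\ref{lip} and~\ref{ker} hold, and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that $\eta\ge\iota$ and $D\ge\lambda_p\gamma L$, and put $\Lambda=\eta\iota/g(2)$. With probability at least $1-\delta$,
\[
\cR(K)\le132\sqrt{\Lambda H^3KN}+272\,\Lambda H^2N(M+16)+(2D+22\gamma L)HK\sigma .
\]
\item[(b)] With the parameters of \citet{long}, with probability at least $1-\delta$,
\[
\cR(K)\le\tO\Big(\sqrt{H^3K|\cC_\sigma|}+H^2|\cC_\sigma||\widetilde{\cC}_\sigma|+HK\sigma\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is proved in Appendices~\ref{app.tail}--\ref{app.main}. Appendix~\ref{app.not} deduces (b) by checking the parameters.
\end{proof}

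Part (b) is the main theorem of \citet{long}. Their rate in terms of covering dimensions follows by their choice of bandwidth. Suppose that $|\cC_\varepsilon|=O(\varepsilon^{-d_{SA}})$ and $|\widetilde{\cC}_\varepsilon|=O(\varepsilon^{-d_S})$ for $\varepsilon\le1$, where $d_{SA},d_S\ge1$. Write $p=d_{SA}+d_S+1$.

\begin{corollary}\label{rate}
Let $\alpha=1/(d_{SA}+2)$ and $\sigma=H^\alpha K^{-1/p}$. In the setting of Theorem~\ref{main}(b), with probability at least $1-\delta$,
\[
\cR(K)\le\tO\Big(H^{\frac{d_{SA}+3}{d_{SA}+2}}K^{\frac{d_{SA}+d_S}{d_{SA}+d_S+1}}\Big).
\]
\end{corollary}

\begin{proof}
The claimed rate equals $HK\sigma$, so the claim is trivial if $\sigma>1$. Otherwise, since $d_S\ge1$, the three terms in (b) are at most a constant times $K^{1-1/p}$ multiplied by $H^{(3-\alpha d_{SA})/2}$, $H^{2-\alpha(p-1)}$ and $H^{1+\alpha}$, respectively. Each of these exponents is at most $1+\alpha$.
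\end{proof}

\section{Technique overview}\label{overview}

The proof has four parts: a tail bound, a good event, optimism, and the summation of Bellman residuals. We omit indices in this outline.

\subsection{A concentration inequality}

All our probability estimates come from the following lemma, proved in Appendix~\ref{app.tail}.

\begin{lemma}\label{tail}
Let $(\cG_l)$ be a filtration. Let $w_l\in[0,1]$ be $\cG_l$-measurable and let $U_l\in[-\frac12,\frac12]$ be $\cG_{l+1}$-measurable. For every $n$ and every $y>0$, with probability at least $1-e^{-y}$,
\[
\sum_{l=1}^nw_l\big(U_l-U_l^2-\E[U_l\,|\,\cG_l]\big)\le y .
\]
\end{lemma}

\subsection{A good event}

Taking the $w_l$ to be kernel weights gives \eqref{informal} for one function at one point. A net extends it to all points and to all $u$ with $|u|\le\frac12$ in a finite-dimensional space. We use two spaces: the quadratic polynomials in $V^*$, of dimension at most $3$, and the functions that are constant on $M$ cells of $\cS$. The second space approximates all Lipschitz functions. See Appendix~\ref{app.good}.

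\subsection{Optimism}

We test with $u=t(m-V^*)$, where $m=\hP V^k$. The data may determine $t$ and $m$, because the good event covers the whole space. Let $\Delta=V^k-V^*$, which is nonnegative by induction. The term $u^2$ is bounded using the empirical variance of $V^k$, which the bonus pays for, and $\hP\Delta^2$, which the surplus $\hP\Delta$ pays for. See Appendix~\ref{app.opt}.

\subsection{Regret analysis}

Let $f=V^k-PV^k$ and let $\tau>0$ be small. Apart from count and bias terms, the estimation error plus the bonus is at most $\hP(f+\tau f^2)$. The square has the opposite sign to the one in \eqref{informal}, but a change of test function reverses it:
\begin{equation}\label{flip}
|v|\le\tfrac1{16},\quad u=v+4v^2\qquad\Longrightarrow\qquad |u|\le\tfrac54|v|,\quad u-u^2\ge v+2v^2 .
\end{equation}
We apply this to the two parts of $f$ that come from $V^*$ and $\Delta$. The Bellman residual is then at most $4\tau\V(V^*)+\V(\Delta)/(4H)$, again apart from count and bias terms. In expectation over an episode, the first term sums to at most $8\tau H^2$. The second sums to at most half the total residual, and is absorbed. See Appendix~\ref{app.main}.

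\section{Discussion}\label{discussion}

The regret bound for KBVI-BUCB follows from one confidence inequality for the smoothed model. The empirical variance needs no separate concentration bound, since it is controlled by the estimated mean of a quadratic test function. The parameter $\tau$ appears only in the analysis. The same algorithm therefore benefits from any better bound on the variance of $V^*$, as Remark~\ref{diam} illustrates.

We have not improved the exponent of $K$. The factor $|\widetilde{\cC}_\sigma|$ enters at one place, where \eqref{informal} is applied to a function of the data-dependent error $V^k-V^*$. An improvement along these lines would have to sharpen that step.

\appendix

\section{Notations and parameters}\label{app.not}

Assign each point of $\cX$ to its nearest point of $\cC_\sigma$, breaking ties in a fixed order. This divides $\cX$ into $N$ Borel \emph{cells} of diameter at most $2\sigma$. Let $n_h^k(x)$ be the number of $l<k$ for which $x_h^l$ lies in the cell of $x$. Define the nearest-point map $\kappa:\cS\to\widetilde{\cC}_\sigma$ in the same way. Put $\Delta_h^k=V_h^k-V_h^*$.

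\begin{proof}[Proof that Theorem~\ref{main}(a) implies (b)]
\citet{long} run the algorithm with a confidence parameter $\delta_0$. With $\ell=\log(2/\delta_0)$, their constants, called $\eta_4$ and $D_\delta$ there, are
\begin{align*}
\eta&=\big(16C_1+14\max\{C_1,1\}\big)\ell+2\beta,\\
D&=32\lambda_pL\ell\sqrt{\log(e+HK/\beta)}+16\ell\sqrt{\frac{C_1C_2}{\beta^3}}+\frac{C_2(\eta+2)\sigma}{H\beta^2}+\frac{\lambda_pL\sigma^2}{KH^2}.
\end{align*}
To obtain overall failure probability $\delta$, their union bound takes $\delta_0\le\delta/(HK|\cC_{\sigma^3/(KH^2)}|)$, with $\ell=\tO(1)$. We allow any such $\delta_0$.

If $\sigma>1$ or $K<\max\{e,C_1,e^{C_2}\}$, then (b) follows from $\cR(K)\le HK$. Otherwise $\ell\ge\log(2HK|\cC_{\sigma/K}|/\delta)\ge\max\{1,C_2\}$, which gives $\iota\le9\ell\le\eta$. Also $C_1\le K$ gives $\gamma\le4\sqrt{\log(e+K/\beta)}$, so $D\ge\lambda_p\gamma L$. Thus (a) applies, and $\Lambda$, $D$ and $\gamma L$ are all $\tO(1)$.
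\end{proof}

\section{Proof of Lemma~\ref{tail}}\label{app.tail}

We have $e^{v-v^2}\le1+v$ for $|v|\le\frac12$, because the derivative $v(1+2v)/(1+v)$ of $\log(1+v)-v+v^2$ changes sign there only at $0$, from negative to positive. Since $w_l^2\le w_l$,
\[
\E\big[e^{w_l(U_l-U_l^2)}\,\big|\,\cG_l\big]\le1+w_l\E[U_l\,|\,\cG_l]\le e^{w_l\E[U_l|\cG_l]}.
\]
Hence the exponential of the sum has mean at most $1$, and Markov's inequality applies.\qed

\section{A good event}\label{app.good}

\begin{lemma}\label{good}
For each $k\in[K]$ there is an event $\cE_k$, determined by the first $k-1$ episodes and of probability at least $1-\delta/(2K)$, on which the following holds. For all $h\in[H]$, all $x,z\in\cX$ with $\rho(x,z)\le2\sigma$, and all Lipschitz $u:\cS\to[-\frac12,\frac12]$,
\begin{equation}\label{key}
\hP_h^k(u-u^2)(z)-P_hu(x)\le
\begin{cases}
3\iota/C_h^k(z)+\lambda_p\gamma\sigma\Lip(u)&\text{if }u\in\mathrm{span}\{1,V_{h+1}^*,(V_{h+1}^*)^2\},\\[2pt]
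M\iota/C_h^k(z)+2\gamma\sigma\Lip(u)&\text{in general.}
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a union bound.} Fix $h$. For bounded Borel $u$ with $\|u\|_\infty\le\frac12$, let
\[
F(z,u)=\sum_{l<k}w_h^l(z)\big[(u-u^2)(s_{h+1}^l)-P_hu(x_h^l)\big].
\]
For fixed $z$ and $u$, Lemma~\ref{tail} gives $\pr(F(z,u)>y)\le e^{-y}$, where we take $\cG_l$ to be the history up to and including $x_h^l$. Each bracket is at most $2$ in absolute value and is $3$-Lipschitz in $u$. Each weight is $(C_2/\sigma)$-Lipschitz in $z$. Therefore
\begin{equation}\label{cont}
|F(z,u)-F(z',u')|\le3\|u-u'\|_\infty\sum_{l<k}w_h^l(z)+2C_2K\rho(z,z')/\sigma .
\end{equation}

Consider the two linear spaces $\mathrm{span}\{1,V_{h+1}^*,(V_{h+1}^*)^2\}$ and $\{\varphi\circ\kappa:\varphi\in\mathbb R^{\widetilde{\cC}_\sigma}\}$. Their dimensions are at most $d=3$ and $d=M$. By comparison of volumes, the ball $\|u\|_\infty\le\frac12$ of either space contains a $1/K$-net of size at most $(K+1)^d$. Let $\cE_k$ be the event that
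\[
F(z,u)\le d\,(\iota-2C_2-4)
\]
for all $h$, all $z\in\cC_{\sigma/K}$, both spaces, and all $u$ in their nets. By the definition of $\iota$, it fails with probability at most $2H\cdot\delta/(4HK)$.

On $\cE_k$, \eqref{cont} gives $F(z,u)\le d\iota-1$ for every $z\in\cX$ and every $u$ in either ball. A general Lipschitz $u$ satisfies $\|u-u\circ\kappa\|_\infty\le\sigma\Lip(u)$, so \eqref{cont} also gives
\[
F(z,u)\le M\iota-1+3\sigma\Lip(u)\,C_h^k(z).
\]

\emph{Step 2: the smoothing bias.} Write $C=C_h^k(z)$ and $y_0=\gamma-2>1$. For $y\ge y_0$ we have $yg(y)\le C_1y_0e^{-y_0^2/2}\le y_0\beta/K$. Thus $yg(y)\le y_0(g(y)+\beta/K)$ for all $y\ge0$. Summing over $y=\rho(z,x_h^l)/\sigma$, $l<k$, and using $\rho(x,z)\le2\sigma$, we get
\[
\sum_{l<k}w_h^l(z)\rho(x,x_h^l)\le(y_0+2)\sigma C=\gamma\sigma C .
\]
Assumption~\ref{lip} now yields
\begin{align*}
C\big[\hP_h^k(u-u^2)(z)-P_hu(x)\big]
&=F(z,u)-\beta P_hu(x)+\sum_{l<k}w_h^l(z)\big[P_hu(x_h^l)-P_hu(x)\big]\\
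&\le F(z,u)+1+\lambda_p\gamma\sigma\Lip(u)\,C .
\end{align*}
Insert the bounds of Step 1, and note that $\lambda_p\gamma+3\le2\gamma$.
\end{proof}

\section{Optimism}\label{app.opt}

\begin{lemma}\label{opt}
On $\cE_k$, we have $0\le\Delta_h^k\le H$ for all $h\in[H+1]$.
\end{lemma}

\begin{proof}
The upper bound is clear, and so is the lower bound when $k=1$ or $h=H+1$. Let $k\ge2$ and assume the claim at step $h+1$. Fix $z\in\cX$. Write $V,V^*,\Delta$ for $V_{h+1}^k,V_{h+1}^*,\Delta_{h+1}^k$, write $\hP$ and $C$ for $\hP_h^k$ and $C_h^k$ at $z$, and put $m=\hP V\in[0,H]$ and $\hV=\hV_h^k(V,z)$.

For $0<t\le1/(2H)$, the first case of \eqref{key} with $x=z$ and $u=t(m-V^*)$ gives
\[
P_hV^*(z)-m\le\hP\big[(V^*-m)+t(V^*-m)^2\big]+\frac{3\iota}{tC}+D\sigma .
\]
Since $V^*=V-\Delta$ and $2t\Delta^2\le\Delta$, the function in brackets is at most $(V-m)+2t(V-m)^2$. Also $\hP(V-m)=\beta m/C\le H/C$. Choosing $1/t=2H+(C\hV/\iota)^{1/2}$, we obtain
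\[
P_hV^*(z)-m\le\frac HC+2t\hV+\frac{3\iota}{tC}+D\sigma
\le5\sqrt{\frac{\iota\hV}{C}}+\frac{7H\iota}{C}+D\sigma\le b_h^k(z).
\]
Thus $\widetilde Q_h^k\ge Q_h^*$. As $Q_h^*$ is $L_h$-Lipschitz, $Q_h^k\ge Q_h^*$ as well. Finally, $V_h^*\le H$ gives $V_h^k\ge V_h^*$.
\end{proof}

\section{Proof of Theorem~\ref{main}(a)}\label{app.main}

\subsection{Bounding the Bellman residual}

Define
\[
\xi_h^k(x)=\big(\min\{Q_h^k(x),H\}-r_h(x)-P_hV_{h+1}^k(x)\big)^+\in[0,H].
\]
Fix $0<\tau\le1/(16H)$, and put $A=68\eta(1/\tau+HM)/g(2)$ and $B=D+11\gamma L$.

\begin{lemma}\label{res}
On $\cE_k$, for all $h\in[H]$ and $x\in\cX$,
\[
\xi_h^k(x)\le4\tau\,\V_h(V_{h+1}^*,x)+\frac{\V_h(\Delta_{h+1}^k,x)}{4H}+\frac{A}{n_h^k(x)+1}+B\sigma .
\]
\end{lemma}

\begin{proof}
Let $n=n_h^k(x)$. If $n=0$, the claim holds because $A\ge H$. Otherwise pick a point $z=x_h^l$, $l<k$, in the cell of $x$, and use the abbreviations of the preceding proof. Then $\rho(x,z)\le2\sigma$ and $C\ge g(2)n\ge g(2)(n+1)/2$. The definition of $Q_h^k$ and $\lambda_r\le L$ give
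\[
Q_h^k(x)\le r_h(x)+m+b_h^k(z)+4L\sigma .
\]

Let $\mu=P_hV(x)\in[0,H]$ and $f=V-\mu$. Complete the law of $V$ under $\hP$ to a probability law by placing the missing mass $\beta/C$ at $0$. This law has mean $m$. Its variance is at least $\hV$, and at most its second moment about $\mu$. Hence
\[
m-\mu\le\hP f,\qquad \hV\le\hP f^2+H^2/C .
\]
By the inequality of arithmetic and geometric means, and then $H\le1/(16\tau)$,
\[
b_h^k(z)\le\tau\hV+\frac{81\eta}{4\tau C}+\frac{162H\eta}{C}+D\sigma\le\tau\hP f^2+\frac{31\eta}{\tau C}+D\sigma .
\]
The last three displays give
\begin{equation}\label{lin}
Q_h^k(x)-r_h(x)-\mu\le\hP(f+\tau f^2)+\frac{31\eta}{\tau C}+(D+4L)\sigma .
\end{equation}

Split $f=f_1+f_2$, where $f_1=V^*-P_hV^*(x)$ and $f_2=\Delta-P_h\Delta(x)$. Both parts are $2L$-Lipschitz, and by Lemma~\ref{opt} both are bounded by $H$ in absolute value. Set
\[
t_1=\tau,\qquad t_2=\frac1{16H},\qquad u_i=t_if_i+4t_i^2f_i^2 .
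\]
Then $|t_if_i|\le\frac1{16}$, $\Lip(u_i)\le3Lt_i$ and $P_hu_i(x)=4t_i^2\V_h(f_i,x)$. Apply \eqref{flip}, and then the first case of \eqref{key} to $u_1$ and the second to $u_2$:
\begin{align*}
\hP(f+\tau f^2)&\le\sum_{i=1}^2\hP(f_i+2t_if_i^2)\le\sum_{i=1}^2\frac{\hP(u_i-u_i^2)}{t_i}\\
&\le4\tau\,\V_h(V^*,x)+\frac{\V_h(\Delta,x)}{4H}+\frac{3\iota/\tau+16HM\iota}{C}+9\gamma L\sigma .
\end{align*}
Substitute this into \eqref{lin}. The terms in $1/C$ total at most $34\eta(1/\tau+HM)/C\le A/(n+1)$, and those in $\sigma$ total at most $B\sigma$. The resulting bound is nonnegative, so it also bounds $\xi_h^k(x)$.
\end{proof}

\subsection{Summing the residuals}

\paragraph{Step 1: one episode.}
Let $\E_k$ denote expectation given the first $k-1$ episodes and $s_1^k$. This conditioning fixes the functions $V_h^k$, $\xi_h^k$ and $n_h^k$, and determines whether $\cE_k$ holds. Suppose that it does, and let $W=\E_k\sum_h\xi_h^k(x_h^k)$. Since actions are greedy,
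\[
\xi_h^k(x_h^k)=\big(V_h^k(s_h^k)-r_h(x_h^k)-P_hV_{h+1}^k(x_h^k)\big)^+ .
\]
Optimism and telescoping therefore give
\[
V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\le V_1^k(s_1^k)-V_1^{\pi^k}(s_1^k)\le W .
\]

Let $\phi_h:\cS\to[0,H]$ be functions fixed by the conditioning, with $\phi_{H+1}=0$. Shifting the index in the second moments gives
\begin{equation}\label{tv}
\begin{aligned}
\E_k\sum_h\V_h(\phi_{h+1},x_h^k)&\le\E_k\sum_h\Big[\phi_h(s_h^k)^2-\big(P_h\phi_{h+1}(x_h^k)\big)^2\Big]\\
&\le2H\,\E_k\sum_h\big(\phi_h(s_h^k)-P_h\phi_{h+1}(x_h^k)\big)^+ .
\end{aligned}
\end{equation}
For $\phi=V^*$, the Bellman equation gives $V_h^*(s_h^k)-P_hV_{h+1}^*(x_h^k)\ge r_h(x_h^k)\ge0$. The last sum then telescopes in expectation to $V_1^*(s_1^k)\le H$. For $\phi=\Delta^k$, the same Bellman inequality shows that each term of the last sum is at most $\xi_h^k(x_h^k)$. Hence
\begin{equation}\label{two}
\E_k\sum_h\V_h(V_{h+1}^*,x_h^k)\le2H^2,\qquad \E_k\sum_h\V_h(\Delta_{h+1}^k,x_h^k)\le2HW .
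\end{equation}
Put $Z_k=H^{-1}\sum_h(n_h^k(x_h^k)+1)^{-1}\in[0,1]$. Lemma~\ref{res} and \eqref{two} give
\[
W\le8\tau H^2+\tfrac12W+AH\,\E_kZ_k+BH\sigma .
\]
Since $W\le H^2$ is finite, we conclude that on $\cE_k$,
\begin{equation}\label{episode}
V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\le16\tau H^2+2AH\,\E_kZ_k+2BH\sigma .
\end{equation}

\paragraph{Step 2: counting.}
At a given step $h$, the successive visits to one cell contribute $1,\frac12,\frac13,\dots$ to $H\sum_kZ_k$. So $\sum_kZ_k\le N(1+\log K)$. Lemma~\ref{tail} with $w_k=1$ and $U_k=-Z_k/2$ shows that, with probability at least $1-\delta/2$,
\begin{equation}\label{count}
\sum_{k=1}^K\E_kZ_k\le\frac32\sum_{k=1}^KZ_k+2\log\frac2\delta\le2N\iota .
\end{equation}

\paragraph{Step 3: choosing $\tau$.}
With probability at least $1-\delta$, both \eqref{count} and all the events $\cE_k$ hold. Summing \eqref{episode} then gives
\begin{equation}\label{final}
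\cR(K)\le16\tau H^2K+272\,\Lambda HN\Big(\frac1\tau+HM\Big)+2BHK\sigma .
\end{equation}
The choice $1/\tau=16H+\frac14\sqrt{HK/(\Lambda N)}$ proves Theorem~\ref{main}(a).\qed

\begin{remark}\label{diam}
Since $V_{h+1}^*$ is $L$-Lipschitz, its variance is at most $\omega^2$, where $\omega=L\,\diam(\cS)$. We may therefore replace $2H^2$ by $H\omega^2$ in \eqref{two}, and the first term of \eqref{final} becomes $8\tau H\omega^2K$. With $1/\tau=16H+\omega\sqrt{K/(\Lambda N)}$, the leading term in Theorem~\ref{main} becomes $O(\omega H\sqrt{\Lambda KN})$.

In the setting of Corollary~\ref{rate}, take instead $\sigma=(H/K)^{1/p}$. If $\sigma\le1$, then $H\sqrt{KN}$ and $H^2NM$ are both $O(HK\sigma)$. If $\sigma>1$, then $\cR(K)\le HK\sigma$ trivially. So, with probability at least $1-\delta$,
\[
\cR(K)\le\tO\big((1+\diam(\cS))\,H^{1+1/p}K^{1-1/p}\big).
\]
When $d_S>1$, the power of $H$ is smaller than in Corollary~\ref{rate}, at the price of a dependence on the diameter.
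\end{remark}

\end{document}
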